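\documentclass{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Rc}{R_{\mathrm{can}}}
\newcommand{\Rx}{R_{\mathrm{exp}}}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}

\title{Lower estimates for the quantized canonical and reordered\\ tensor train ranks for the power functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study approximations, with Frobenius error $e^{-L}$, of the $2\times\dots\times2$ tensor formed by the values $k^{-\alpha}$, $k=1,\dots,2^d$, for a fixed $\alpha\ge1$. For large $L$ and $d\ge C(\alpha)\ln L$ we prove that the least canonical rank has the order $L\min(d,L)$, and so has the least tensor train rank when the even binary digits precede the odd ones. Hence for $C(\alpha)\ln L\le d\le L$ the estimate of Matveev and Smirnov, whose proof applies to every ordering of the digits, is sharp in that generality. If $L\to\infty$ and $d/\ln L\to\infty$, then almost all orderings require ranks of this order, and every canonical approximation has at least $0.7-o(1)$ times as many terms as the shortest exponential sum. For moment sequences with a bounded Hankel matrix we also convert any canonical approximation of rank $R$ into a sum of at most $2R+O(L\ln L)$ exponentials, at the cost of raising the error to a fixed positive power.
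\end{abstract}

\section{Introduction}

The power functions
$$f(k)=k^{-\alpha}$$
describe the distribution of cluster sizes in many models of aggregation \cite{Leyvraz}, and computations with such models involve extremely long vectors \cite{Timokhin}. These vectors can be compressed by quantization \cite{Ose09,Khor}. One writes $k=1+\sum_{j=0}^{d-1}k_j2^j$ and regards $(f(1),\dots,f(2^d))$ as a tensor $Q(d,f)$ with the binary indices $k_0,\dots,k_{d-1}$. The quantized tensor train (QTT) format approximates this tensor by a product of matrices of size at most $R\times R$ \cite{Ose11},
$$G_1(k_{\tau(1)})\,G_2(k_{\tau(2)})\cdots G_d(k_{\tau(d)}),$$
where $\tau$ is an ordering of the digits. The quantized canonical format \cite{KNS} uses a sum
$$\sum_{\nu=1}^R u_{\nu,0}(k_0)\,u_{\nu,1}(k_1)\cdots u_{\nu,d-1}(k_{d-1}).$$
It needs $O(dR)$ memory cells instead of $O(dR^2)$ and does not depend on an ordering. In both cases $R$ is called the rank. Throughout the paper $\varepsilon$ is the error in Frobenius norm and $L=\ln(1/\varepsilon)$.

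Matveev and Smirnov \cite{MS} proved that QTT-ranks
\begin{equation}\label{eqMS}
O\big(d\,(\ln d+L)\big)
\end{equation}
suffice for each Hamburger moment sequence with a bounded Hankel matrix, in particular for $k^{-\alpha}$ with $\alpha\ge1$. They embed the unfoldings of $Q(d,f)$ into a positive semi-definite Hankel matrix and apply the singular value estimates of \cite{BT}. For the power functions in the natural ordering, \eqref{eqMS} is not optimal: polynomial approximation on dyadic intervals gives ranks $O(L)$ (see \cite{Gras,MRS,Lindsey} for this technique). The Hankel argument, however, works without change for \emph{every} ordering $\tau$. We ask how far \eqref{eqMS} can be improved in this generality.

The question is tied to the canonical format, because the canonical rank dominates the tensor train ranks in all orderings. An exponential has canonical rank one \cite{Khor}, so the known exponential sums for $k^{-\alpha}$ \cite{BH,BM} give canonical approximations of rank $O(L\min(d,L))$. The optimal length of such sums in the uniform norm was recently found, with its leading constant, by Darrow \cite{Darrow}. But an exponential has two parameters, while a general rank-one tensor has $d+1$, and lower bounds for exponential sums do not apply to canonical decompositions. The two kinds of decomposition have been compared for the exact ranks of Hankel tensors \cite{NieYe}, and quantized canonical approximations were studied numerically in \cite{KNS}. We do not know of an earlier lower bound for the power functions that grows faster than $L$.

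In this work we obtain such a bound. Let $\alpha\ge1$ and
\begin{equation}\label{eqPhi}
\beta=\alpha-\frac12,\qquad \Phi(d,L)=\frac1{\pi^2}\int_0^{d\ln2}(L-\beta u)_+\,du\asymp L\min(d,L).
\end{equation}
For $L\ge C$ and $d\ge C\ln L$, where $C=C(\alpha)$, we show that the least canonical rank lies between $0.7\,\Phi$ and $\Phi+CL\ln L$. The same holds for the QTT-rank when the even digits precede the odd ones (Theorem~\ref{thMain}). If $L\to\infty$ and $d/\ln L\to\infty$, the QTT-rank has the order $\Phi$ for almost all orderings (Theorem~\ref{thRandom}). For the whole class of sequences treated in \cite{MS} we prove that canonical approximations can be converted into exponential sums, with a controlled loss in length and accuracy (Theorem~\ref{thConverse}).

Our main tool is the unfolding that separates the even indices from the odd ones. It was used in \cite{CSS,KNO} to bound the exact canonical ranks of generic tensor networks. For $Q(d,f)$ it samples the kernel $f(1+x+y)$ on two discrete Cantor sets. These sets are sparse, but their logarithmic capacity on each dyadic scale is comparable with that of an interval, and this determines the numerical rank.

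\section{Estimates for the ranks of the power functions}

For $S\subset\{0,\dots,d-1\}$ let $E_S$ be the set of all sums of distinct powers $2^j$, $j\in S$, including $0$. The unfolding matrix of $Q(d,f)$ that corresponds to $S$ is
$$A(S,d,f)=\big(f(1+x+y)\big)_{x\in E_S,\ y\in E_{S^c}}.$$
Let $R_S(\varepsilon)$ be the number of its singular values exceeding $\varepsilon$. Let $R_\tau(\varepsilon)$ and $\Rc(\varepsilon)$ be the least ranks of a tensor train in the ordering $\tau$ and of a canonical decomposition that approximate $Q(d,f)$ with error at most $\varepsilon$. Finally, let $\Rx(\varepsilon)$ be the least number of terms in an exponential sum $\sum_\nu w_\nu t_\nu^{k-1}$ with $w_\nu>0$ and $t_\nu\in[-1,1]$ that has this accuracy. If $S$ is an initial segment of $\tau$, then
\begin{equation}\label{eqChain}
R_S(\varepsilon)\le R_\tau(\varepsilon)\le \Rc(\varepsilon)\le \Rx(\varepsilon),
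\end{equation}
whether real or complex factors are allowed.

In this section $f(k)=k^{-\alpha}$ with a fixed $\alpha\ge1$. Constants denoted by $C$ or implied by $O(\cdot)$ may depend on $\alpha$ and change from line to line. We first reduce the power kernel to the Cauchy kernel.

\begin{proposition}\label{prDet}
Let $0<x_1<\dots<x_r$, $0<y_1<\dots<y_r$ and $\D_\alpha=\det\big((x_i+y_j)^{-\alpha}\big)$. Then $\D_1>0$ and
$$(r!)^{-\alpha}\le \frac{\D_\alpha}{\D_1}\prod_{i=1}^r(x_i+y_i)^{\alpha-1}\le (r!)^{\alpha}.$$
\end{proposition}
\begin{proof}
For a unitary $U$ put $F(U)=\det(\operatorname{diag}(x)+U\operatorname{diag}(y)U^*)$. We use three known results. The first is the formula of Gross and Richards \cite{GR},
$$\D_\alpha=c_\alpha\prod_{i<j}(x_j-x_i)(y_j-y_i)\int_{U(r)}F(U)^{-(\alpha+r-1)}dU,\qquad c_\alpha=\prod_{j=0}^{r-1}\frac{\Gamma(\alpha+j)}{\Gamma(\alpha)\,j!},$$
where $dU$ is the Haar probability measure. (It is usually written for the kernel $(1-st)^{-\alpha}$; put $s=-x$, $t=1/y$ and continue analytically.) The second is Fiedler's inequality $F(U)\ge\prod_i(x_i+y_i)$ \cite{Fiedler}. The third is Borchardt's identity, by which $\D_2/\D_1$ is the permanent of the matrix $\big((x_i+y_j)^{-1}\big)$ \cite{Borchardt}.

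Consider $Z=\prod_i(x_i+y_i)/F(U)\in(0,1]$ under the probability measure proportional to $F(U)^{-r}dU$. The quantity to be estimated equals $c_\alpha\E Z^{\alpha-1}$. Since $1\le 1+(\alpha-1)/i\le(1+1/i)^\alpha$, we have $1\le c_\alpha\le(r!)^\alpha$, and the upper bound follows. The permanent is at least its diagonal term and $c_2=r!$, so $\E Z\ge1/r!$. Therefore $\E Z^{\alpha-1}\ge\E Z^\alpha\ge(\E Z)^\alpha\ge(r!)^{-\alpha}$.
\end{proof}

With the nodes $x_i,y_j$ we associate the numbers
$$a_i=\frac{\prod_l(1+y_l/x_i)}{\prod_{l\ne i}|1-x_l/x_i|},\qquad b_j=\frac{\prod_l(1+x_l/y_j)}{\prod_{l\ne j}|1-y_l/y_j|}.$$
As in the classical Zolotarev problem (see \cite{BT}), their logarithms are potentials of opposite charges placed at the points $x_l$ and $-y_l$. Below, $X<X'$ means that each element of $X$ is less than each element of $X'$.

\begin{proposition}\label{prSing}
Let $X_1<\dots<X_r$ and $Y_1<\dots<Y_r$ be nonempty subsets of $E_S+\frac12$ and $E_{S^c}+\frac12$ respectively, and let $\ell,\Theta\ge0$. Assume that for every choice of $x_i\in X_i$, $y_i\in Y_i$ we have $1/3\le x_i/y_i\le3$ and
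$$\sum_i\Big(\ln\frac{a_ix_i^{\alpha/2}}{|X_i|^{1/2}}-\frac\ell2\Big)_++\sum_j\Big(\ln\frac{b_jy_j^{\alpha/2}}{|Y_j|^{1/2}}-\frac\ell2\Big)_+\le\Theta .$$
Then for $1\le m\le r$
$$-\ln\sigma_{r-m+1}(A(S,d,f))\le\ell+\frac{\Theta+Cr\ln(2r)}m .$$
\end{proposition}
\begin{proof}
Fix a choice of nodes. For index sets $I,J$ of size $m$, the superscript $I,J$ denotes deletion of the rows $I$ and the columns $J$. By Cauchy's determinant formula, the entries of the inverse of $\big((x_i+y_j)^{-1}\big)$ have the moduli $a_ib_jx_iy_j/(x_i+y_j)\le a_ib_j\sqrt{x_iy_j}$. Jacobi's formula for the minors of an inverse matrix gives
$$\D_1^{I,J}\le m!\,\D_1\prod_{i\in I}a_i\sqrt{x_i}\prod_{j\in J}b_j\sqrt{y_j}.$$
Apply Proposition~\ref{prDet} to $\D_\alpha^{I,J}$, using $x+y\ge\sqrt{xy}$, and to $\D_\alpha$, using $x_i+y_i\le3\sqrt{x_iy_i}$. We get
\begin{equation}\label{eqMinor}
0<\D_\alpha^{I,J}\le e^{Cr\ln(2r)}\,\D_\alpha\prod_{I}a_ix_i^{\alpha/2}\prod_{J}b_jy_j^{\alpha/2}\le \Xi\,\D_\alpha\prod_I|X_i|^{1/2}\prod_J|Y_j|^{1/2},
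\end{equation}
where $\Xi=\exp(m\ell+\Theta+Cr\ln(2r))$.

Now choose the nodes independently and uniformly in their sets, and put $B_{ij}=|X_i|^{1/2}|Y_j|^{1/2}\,\E(x_i+y_j)^{-\alpha}$. This matrix is the compression of $A(S,d,f)$ to the normalized indicator vectors of the sets $X_i$ and $Y_j$, so its singular values do not exceed those of $A(S,d,f)$. Each term in the expansion of a minor is a product of independent variables. Hence the expectation commutes with taking minors, and \eqref{eqMinor} gives $0<\det B^{I,J}\le\Xi\det B$. Thus all entries of the $m$-th compound matrix of $B^{-1}$ are at most $\Xi$ in modulus. The spectral norm of this compound matrix is $\prod_{i>r-m}\sigma_i(B)^{-1}$, whence $\sigma_{r-m+1}(B)^{-m}\le\binom rm\Xi\le2^r\Xi$.
\end{proof}

Next we choose the nodes on one dyadic scale. Let
$$K_h=\Big\{1+\sum_{i=1}^h\epsilon_i4^{-i}:\ \epsilon_i\in\{0,1\}\Big\}\subset[1,4/3].$$
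Given $s\in K_h$, there are $2^{h-i}$ points $t\in K_h$ whose first digit different from that of $s$ is the $i$-th, and for them $|s-t|\ge\frac23\,4^{-i}$. Consequently
\begin{equation}\label{eqCantor}
\prod_{t\in K_h\setminus\{s\}}\frac{|s-t|}{s+t}\ge\prod_{i=1}^h4^{-(i+1)2^{h-i}}\ge64^{-2^h},\qquad \sum_{t\in K_h\setminus\{s\}}\frac1{|s-t|}\le3\cdot4^h .
\end{equation}
The interaction of all scales will be described by the following positive symmetric kernel on $[1,4/3]^2$:
$$G(s,t)=\ln\frac{2^{1/4}\sqrt{st}}{|s-t|}+\psi\Big(\frac ts\Big)+\psi\Big(\frac st\Big),\qquad \psi(u)=-\sum_{i=1}^\infty(-1)^i\ln\big(1-(-2)^{-i}u\big).$$

\begin{proposition}\label{prPoints}
Let $\gamma=5.07$. For every $n\ge1$ there is a set $P\subset K_h$ with $|P|=n$ and $h\le\log_2n+C$ such that
$$\sum_{t\in P\setminus\{s\}}G(s,t)\le\gamma n+C\qquad\text{for all }s\in P.$$
\end{proposition}
\begin{proof}
We first estimate $\E\,G(s,t)$, where $s,t$ are independent copies of $1+\sum_{i\ge1}\epsilon_i4^{-i}$ with independent fair digits. For $3/4\le u\le4/3$ the series
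$$\psi(u)=\sum_{m\ge1}\frac{(-1)^{m-1}u^m}{m(2^m+(-1)^m)}$$
alternates and its terms decrease in modulus, so $\psi(u)\le u-u^2/10+u^3/21\le\frac{20}{21}u$. We have $\E s=7/6$, and $\E s^{-1}\le7/8$ by convexity. Further, $|s-t|=4^{-i}(1+\xi)$, where the index $i$ of the first different digit has the mean $2$, and $\xi$ is symmetric with $|\xi|\le1/3$ and $\E\xi^2=1/30$. Hence $-\E\ln(1+\xi)=-\frac12\E\ln(1-\xi^2)\le\frac9{16}\E\xi^2=\frac3{160}$. Altogether,
$$\E\,G(s,t)\le\frac{\ln2}4+\ln\frac76+2\ln4+\frac3{160}+2\cdot\frac{20}{21}\cdot\frac76\cdot\frac78<5.064 .$$

Fix a large $p$ and define a matrix indexed by $K_p$ by $g_{uv}=G(u,v)$ for $u\ne v$ and $g_{uu}=p\ln4$. By dominated convergence the mean of its entries tends to $\E\,G(s,t)$ as $p\to\infty$. Let $\omega$ minimize $\omega^{T}g\omega$ over the probability vectors. If $\omega_u>0$, then $(g\omega)_u=\omega^Tg\omega\le5.065$. In particular, $\omega_u\le4/p$ for all $u$.

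Choose integers $0\le n_u\le\lceil n\omega_u\rceil$ with the sum $n$. For each $u$ with $n_u>0$ include in $P$ any $n_u$ points of the cell $u+4^{-p}(K_{h_u}-1)$, where $n_u\le2^{h_u}<2n_u$. Let $s\in P$ belong to the cell of $u$. The function $G(s,t)+\ln|s-t|$ is smooth. So, by the first inequality in \eqref{eqCantor}, the other points of this cell contribute at most $(g_{uu}+C)n_u$ to the sum. A point of the cell of $v\ne u$ contributes at most $g_{uv}+C4^{-p}/|u-v|$. The second inequality in \eqref{eqCantor} now gives
$$\sum_{t\in P\setminus\{s\}}G(s,t)\le\sum_vg_{uv}n_v+C\max_vn_v\le(5.065+4C/p)\,n+O_p(1),$$
with $C$ independent of $p$. It remains to take $p$ large enough.
\end{proof}

For the upper bound we adapt to the Frobenius norm the quadrature with a quadratic phase from \cite[Lemma~3.3]{Darrow}.

\begin{proposition}\label{prUpper}
For $L\ge C$ and all $d$ we have $\Rx(\varepsilon)\le\Phi(d,L)+CL\ln L$.
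\end{proposition}
\begin{proof}
We have $f=\int_{\mathbb R}g(v)\,dv$, where $g(v)\in\ell^2$ has the entries $e^{-\alpha v}\exp(-ke^{-v})/\Gamma(\alpha)$, $k\ge1$. Put $b=\pi/2-1/L$. For $|y|\le b$ we have $\cos y\ge1/(2L)$, so
\begin{equation}\label{eqg}
\|g(u+iy)\|\le Ce^{-\alpha u}\big(\exp(e^{-u}/L)-1\big)^{-1/2}\le C\sqrt L\,e^{-\beta u}.
\end{equation}
Let $L_1=L+2\ln L$, $u_0=-3\ln L$, $u_*=(L_1-1)/\beta$ and $\phi(v)=\frac1{2\pi b}\int_{u_0}^v(L_1-\beta z)\,dz$. Then
$$\phi(u+iy)=\phi(u)+\frac{\beta y^2}{4\pi b}+i\,\frac{y(L_1-\beta u)}{2\pi b},$$
and $\phi'(u)\ge\pi^{-2}$ for $u\le u_*$. Put $n=\lfloor\phi(u_*)\rfloor$ and define $u_1,v_\nu\le u_*$ by $\phi(u_1)=n$ and $\phi(v_\nu)=\nu-\frac12$, $1\le\nu\le n$.

The region $\{u+iy:\ u\le u_*,\ |y|\le b,\ 0\le\operatorname{Re}\phi\le n\}$ is bounded by two horizontal segments of length $O(L)$ and two arcs of length $O(1)$. On the left arc $u\le u_0$, and on the right arc $u=u_*-O(1)$. Let $\Gamma_\pm$ be the upper and lower halves of the boundary, oriented from $u_0$ to $u_1$. By the residue theorem,
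$$\int_{u_0}^{u_1}g(v)\,dv-\sum_{\nu=1}^n\frac{g(v_\nu)}{\phi'(v_\nu)}=\sum_\pm\int_{\Gamma_\pm}\frac{g(v)\,dv}{1+e^{\mp2\pi i\phi(v)}}.$$
The modulus of the denominator is at least $\frac12e^{L_1-\beta u}$ on the segments and at least $1$ on the arcs. We use the first bound in \eqref{eqg} for $u\le u_0$ and the second one elsewhere. It follows that the right-hand side and the integral of $g$ outside $[u_0,u_1]$ have norms $O(L^{3/2}e^{-L_1})$. For large $L$ we obtain an exponential sum with positive weights and error at most $\varepsilon/2$.

The number of nodes $v_\nu\le d\ln2$ is at most $1+\frac1{2\pi b}\int_{u_0}^{d\ln2}(L_1-\beta u)_+du=\Phi+O(L\ln L)$. Other nodes exist only if $d=O(L)$. Their rates $\lambda=e^{-v_\nu}$ satisfy $k\lambda\le1$ for $k\le2^d$, and their total weight is $O(1)$, as the entry $k=1$ shows. Replace this discrete measure in $\lambda$ by its Gaussian quadrature with at most $m$ nodes. By Taylor's formula the additional error is $O(2^{d/2}/(2m)!)$, which is less than $\varepsilon/2$ for some $m=O(L)$.
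\end{proof}

\begin{theorem}\label{thMain}
Let $f(k)=k^{-\alpha}$, $\alpha\ge1$, and let $S$ be the set of even numbers in $\{0,\dots,d-1\}$. There is a constant $C=C(\alpha)$ such that for all $L\ge C$ and $d\ge C\ln L$
$$0.7\,\Phi(d,L)\le R_S(\varepsilon)\le\Rc(\varepsilon)\le\Rx(\varepsilon)\le\Phi(d,L)+CL\ln L .$$
The same bounds hold for $R_\tau(\varepsilon)$ if the even digits precede the odd ones in $\tau$.
\end{theorem}
\begin{proof}
By \eqref{eqChain} and Proposition~\ref{prUpper}, only the first inequality needs a proof. It suffices to show that it eventually holds along any sequence of pairs $(d,L)$ with $L\to\infty$ and $d/\ln L\to\infty$. Put
$$\delta=10^{-4},\quad \ell=(1-\delta)L,\quad D=\min\Big(d,\Big\lfloor\frac{\ell}{\beta\ln2}\Big\rfloor\Big),\quad q=\lfloor\sqrt D\rfloor,\quad j_0=2\lceil3\log_2L\rceil=o(D).$$

\emph{Step 1: the nodes.} Divide the levels $j=j_0,\dots,D-1$ into consecutive blocks of length $2q+2$, discarding an incomplete last block. For a block with the top level $j_*$, let $n$ be the largest multiple of $4$ such that
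\begin{equation}\label{eqn}
2\gamma n\le\ell-\beta j_*\ln2 .
\end{equation}
Take $P$ from Proposition~\ref{prPoints} (empty if $n=0$). Let $P'$ consist of every fourth element of $P$ in increasing order, and let $P''=P\setminus P'$. To the successive levels $j$ of the block we assign the sets
$$P_j=P',\ P'',\ P,\ \dots,\ P,\ P'',\ P'.$$
Outside the blocks $P_j$ is empty. The nodes are the numbers $2^jt$, $t\in P_j$. Those on even levels lie in $E_S$ and are denoted by $x_1<x_2<\dots$. Those on odd levels lie in $E_{S^c}$ and are denoted by $y_1<y_2<\dots$.

Each $t\in P$ occurs on $q$ even and $q$ odd levels of its block. The sum of $(-1)^jj$ over these levels is $q$ for $t\in P''$ and $-3q$ for $t\in P'$. Therefore, for every block and every $z>0$,
\begin{equation}\label{eqBalance}
\sum_{j\in\text{block}}(-1)^j\sum_{t\in P_j}\ln(2^jt/z)=0 .
\end{equation}
The number of $x$-nodes minus the number of $y$-nodes on the levels up to $j$ is nonnegative for even $j$ and nonpositive for odd $j$. So $x_i$ and $y_i$ lie on adjacent levels, and $3/8\le x_i/y_i\le8/3$. The number $r$ of nodes of each kind is the sum of $qn$ over the blocks. Comparing this sum with an integral, we find
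\begin{equation}\label{eqr}
r=\frac{1+o(1)}{4\gamma}\int_0^D(\ell-\beta u\ln2)\,du=(1+o(1))\frac{\pi^2}{4\gamma\ln2}\,\Phi(d,\ell)\asymp LD .
\end{equation}

\emph{Step 2: the potentials.} Consider a node $2^Js$, and let $n$ and $P$ refer to its block. Let $\Delta$ be the distance from $J$ to the nearer end level of the block. Denote by $V$ the value $\ln a_i$ or $\ln b_i$ at this node. For either parity of $J$,
$$V=-\sum_{m\in\mathbb Z}(-1)^m\sum_{t\in P_{J+m}}\ln|1-(-2)^mt/s|,$$
where the term $m=0$, $t=s$ is omitted. For $m>0$ we write $\ln|1-(-2)^mt/s|=\ln(2^mt/s)+\ln(1-(-2)^{-m}s/t)$. This gives $V=V_0-\Lambda$, where
$$\Lambda=\sum_{m>0}(-1)^m\sum_{t\in P_{J+m}}\ln(2^mt/s).$$
The terms of $V_0$ are $O(2^{-|m|})$ for $m\ne0$ and positive for $m=0$. Moreover, $P_J\subset P$, $P_{J+m}=P$ for $|m|\le\Delta-2$, and all $|P_j|\le L$. Replacing every $P_{J+m}$ by $P$, we obtain
$$V_0\le\sum_{t\in P\setminus\{s\}}\Big(-\ln|1-t/s|+\psi(t/s)+\psi(s/t)\Big)+O(1+L2^{-\Delta}).$$

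By \eqref{eqBalance}, the higher blocks do not contribute to $\Lambda$, and $\Lambda=O(L)$ if $\Delta\le1$. Let $\Delta\ge2$, and let $J+e+1$ be the top level of the block. By monotonicity of the logarithm, the sums of $\ln(t/s)$ over $P'$ and $P''$ differ by $O(1)$ from $\frac14$ and $\frac34$ of the sum over $P$. For both parities of $e$,
$$\sum_{m=1}^{e-1}(-1)^m+(-1)^e\Big(\frac34-\frac14\Big)=-\frac12,\qquad \sum_{m=1}^{e-1}(-1)^mm+(-1)^e\Big(\frac{3e}4-\frac{e+1}4\Big)=-\frac14 .$$
Hence $-\Lambda=\sum_{t\in P}\big(\frac12\ln(t/s)+\frac14\ln2\big)+O(1)$. In all cases we conclude that
\begin{equation}\label{eqV}
V\le\sum_{t\in P\setminus\{s\}}G(s,t)+O(1+L2^{-\Delta})\le\gamma n+O(1+L2^{-\Delta}).
\end{equation}

\emph{Step 3: the sets $X_i$ and $Y_i$.} The node $2^Js$ has no nonzero binary digits in the positions up to $J-j_0$. Fill those of these positions that have the parity of $J$ in all possible ways, and add $\frac12$. This produces a set $X_i$ or $Y_i$ with at least $2^{(J-j_0)/2}$ elements, each at a relative distance $O(L^{-6})$ from the node. Distinct nodes are at a relative distance at least $L^{-2}/C$, and $r=O(L^2)$. So the sets are ordered as required, and for any choice of representatives $1/3\le x_i/y_i\le3$ and $V$ changes by $o(1)$. By \eqref{eqV} and \eqref{eqn},
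$$\ln\frac{a_ix_i^{\alpha/2}}{|X_i|^{1/2}}\le\gamma n+\frac\beta2J\ln2+O(\ln L+L2^{-\Delta})\le\frac\ell2+O(\ln L+L2^{-\Delta}),$$
and the same holds for the $y$-nodes. There are $O(\sqrt D)$ blocks. Thus Proposition~\ref{prSing} applies with $\Theta=O(r\ln L+L^2\sqrt D)=o(rL)$.

For $m=\lceil\delta r\rceil$ it gives $-\ln\sigma_{r-m+1}\le\ell+o(L)<L$, so that $R_S(\varepsilon)\ge(1-\delta)r$. A change of variable in \eqref{eqPhi} shows that $\Phi(d,\ell)\ge(1-\delta)^2\Phi(d,L)$. Since $\pi^2/(4\gamma\ln2)>0.702$, the claim follows from \eqref{eqr}.
\end{proof}

Exact alternation of the digits is needed only for the value of the constant.

\begin{theorem}\label{thRandom}
Let $f(k)=k^{-\alpha}$, $\alpha\ge1$. There is a constant $c=c(\alpha)>0$ such that, as $L\to\infty$ and $d/\ln L\to\infty$, the fraction of the $d!$ orderings $\tau$ with $R_\tau(\varepsilon)\ge cL\min(d,L)$ tends to one.
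\end{theorem}
\begin{proof}
Order the digits by independent labels uniformly distributed in $[0,1]$. The set $S$ of digits with labels below $1/2$ is an initial segment of this ordering, and it contains each digit independently with probability $1/2$. Put $D=\min(d,\lfloor L/(4\alpha)\rfloor)$, and let $n=2^h$ satisfy $c_0L/2<n\le c_0L$, where $c_0$ is a small constant.

Call a position $j\in[10h,D-2]$ good if $j\in S$, $j\pm1\notin S$, and each of the sets $S$, $S^c$ contains a sequence $s_1,\dots,s_h$ with
$$s_1\le j-2,\qquad s_{i+1}\le s_i-2,\qquad s_i\ge j-10i .$$
This event has probability at least $p_0>0$, independently of $h$. Indeed, prescribe an alternating pattern on a long stretch of fixed length below $j$, and further down take every second element of $S$ and of $S^c$. By the strong law of large numbers the average step there tends to $4<10$, so the reserve gained on a sufficiently long stretch is enough with conditional probability at least $1/2$. The event depends only on the positions in $[j-10h,j+1]$. Hence the number of good positions has variance $O(Dh)=o(D^2)$, and with probability tending to one we can select at least $p_0D/6$ good positions at mutual distances at least $3$.

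For a selected $j$ take a group of $n$ nodes $x=\frac12+2^j+\sum_i\epsilon_i2^{s_i}$, using the sequence in $S$, and $n$ nodes $y=\frac12+2^{j\pm1}+\sum_i\epsilon_i2^{s_i}$, using the sequence in $S^c$. For this group $\ln(\prod y/\prod x)$ lies in $[0,n\ln3]$ or in $[-n\ln3,0]$, according to the sign in $2^{j\pm1}$. Going down from the highest group, choose the signs so that all partial sums of these logarithms lie in $[-n\ln3,n\ln3]$.

Consider $\ln a_i$ or $\ln b_i$ for a node of the group $j$. This group contains $n2^{-l}$ nodes of the same kind that first differ from it in the digit $s_l$, and they are at a distance at least $\frac23\,2^{j-10l}$. So the group itself contributes at most $Cn$. A lower group $j'$ contributes $O(n2^{j'-j})$, and a higher one contributes $\ln(\prod y/\prod x)+O(n2^{j-j'})$. The total is at most $Cn\le L/8$ if $c_0$ is small. All nodes are less than $2^D$, and $\alpha D/2\le L/8$. Therefore Proposition~\ref{prSing} applies to one-point sets with $\ell=L/2$, $\Theta=0$ and $p_0nD/6\le r\le L^2$. For $m=\lceil r/2\rceil$ we get $-\ln\sigma_{r-m+1}\le L/2+O(\ln L)<L$. Thus $R_\tau(\varepsilon)\ge R_S(\varepsilon)\ge r/2$.
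\end{proof}

\begin{remark}
For $C\ln L\le d\le L$ both \eqref{eqMS} and the lower bound of Theorem~\ref{thMain} have the order $dL$. In this range no argument that is valid for all orderings can improve \eqref{eqMS} by more than a constant factor. A condition of the form $d\ge c\ln L$ cannot be avoided in Theorem~\ref{thMain}, because $\Rc\le2^d$.
\end{remark}

\begin{remark}
For $d\ge L/(\beta\ln2)$ we have $\Phi=L^2/(\pi^2(2\alpha-1))$. Thus, uniformly in $d$, the error of the best canonical approximation of rank $R$ decays only as $\exp(-\Theta(\sqrt R))$. The error of tensor trains in the natural ordering decays at least exponentially in the rank.
\end{remark}

\section{Estimates for general moment sequences}

In this section $f(k)=\int t^{k-1}d\mu(t)$ for a positive measure $\mu$ on $\mathbb R$, and the Hankel matrix $(f(1+x+y))_{x,y\ge0}$ has spectral norm at most $1$. Up to normalization, this is the class considered in \cite[Theorem~1]{MS}. We assume $d\ge2$ and $L\ge2$, the set $S$ consists of the even digits, and all constants are absolute.

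The moments are bounded, so $\mu$ is supported in $[-1,1]$. Testing the Hankel matrix on the indicator of $\{0,2,\dots,2m-2\}$ gives $f(4m-3)\le1/m$, and hence $|f(k)|\le4/k$. Let $e_x(t)=t^x\in L^2(\mu)$. For a finite set $X$ of nonnegative integers define $W_X\colon\ell^2(X)\to L^2(\mu)$ by $W_Xc=\sum_xc_xe_x$. Then
$$\|W_X\|\le1,\qquad A(S,d,f)=W_{E_S}^*W_{E_{S^c}}.$$
If $\mu$ is supported in $[0,1]$, we put $\kappa=1$ and call all integers admissible. Otherwise we put $\kappa=2$ and call only the even integers admissible. The next statement is a discrete form of the two-constants theorem.

\begin{proposition}\label{prSmall}
Let $g\in L^2(\mu)$, $\|g\|\le1$ and $\delta\ge\varepsilon$. Assume that $|\langle g,e_x\rangle|\le\delta$ for all $x\in E_S$, or for all $x\in E_{S^c}$. Then $|\langle g,e_x\rangle|\le2\delta^{1/24}$ for all admissible $x$ with $L^2\le x<2^d$.
\end{proposition}
\begin{proof}
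The claim is trivial for $\delta>e^{-6}$. Otherwise let $n=2^h$ be the largest power of two with $6n\le\ln(1/\delta)$. The function $\varphi(z)=\int g(t)|t|^zd\mu(t)$ is analytic and bounded by $1$ for $\operatorname{Re}z>0$, and $\varphi(x)=\langle g,e_x\rangle$ for admissible $x>0$. Given $x$, choose $j$ with $2^j\le x<2^{j+2}$, even in the first case and odd in the second. Since $2^j>L^2/4>4^h$, the set $Z=2^jK_h$ consists of even elements of $E_S$ or of $E_{S^c}$ respectively. So $|\varphi|\le\delta$ on $Z$.

Let $B(z)=\prod_{\zeta\in Z}\frac{z-\zeta}{z+\zeta}$, and let $B_\zeta$ be this product without the factor corresponding to $\zeta$. By \eqref{eqCantor}, the interpolant $\varphi_0=\sum_\zeta\varphi(\zeta)B_\zeta/B_\zeta(\zeta)$ is bounded by $n64^n\delta$ in the half-plane. By the maximum principle, $|\varphi-\varphi_0|\le(1+n64^n\delta)|B|$. Since $|B(x)|\le(3/5)^n$, we obtain
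$$|\varphi(x)|\le2n64^n\delta+(3/5)^n\le2e^{-n/2}\le2\delta^{1/24}.\qedhere$$
\end{proof}

We pass from subspaces to exponential sums by a Galerkin projection, as in the operator construction of Gaussian quadrature.

\begin{proposition}\label{prGalerkin}
Let $x_0\ge0$ and $N\ge2$ be even integers, and put $k_0=2x_0+1$. Assume that all $e_x$ with $x_0\le x\le x_0+N$ and $x<2^d$ lie within distance $\eta$ of a subspace $\mathcal V\subset L^2(\mu)$ of dimension $R$. Then there is a sum $\tilde f(k)=\sum_{\nu=1}^Rw_\nu t_\nu^{k-k_0}$ with $w_\nu\ge0$ and $t_\nu\in[-1,1]$ such that
$$\Big(\sum_{k=k_0}^{2^d}|f(k)-\tilde f(k)|^2\Big)^{1/2}\le C\big(N^{3/2}\eta+N^{-1/2}\big).$$
\end{proposition}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\mathcal V$, let $T$ be the multiplication by $t$, and put $v_m=(\Pi T\Pi)^m\Pi e_{x_0}$. By the spectral theorem, $\rho(m)=\langle v_m,e_{x_0}\rangle=\sum_{\nu=1}^Rw_\nu\lambda_\nu^m$ with $w_\nu\ge0$ and $\lambda_\nu\in[-1,1]$. We set $\tilde f(k_0+m)=e^{-m/N}\rho(m)$ and consider only those $m$ for which $k_0+m\le2^d$.

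The identity $e_{x_0+m+1}-v_{m+1}=(I-\Pi)e_{x_0+m+1}+\Pi T(e_{x_0+m}-v_m)$ gives $\|e_{x_0+m}-v_m\|\le(m+1)\eta$ for $m\le N$. For these $m$ we get $|f(k_0+m)-\rho(m)|\le(N+1)\eta$, and therefore
$$|f(k_0+m)-\tilde f(k_0+m)|\le(N+1)\eta+\frac mN|f(k_0+m)|\le(N+1)\eta+\frac4N .$$
For $m>N$ we have $|f(k_0+m)|\le4/m$ and $|\tilde f(k_0+m)|\le e^{-m/N}\rho(N)\le e^{-m/N}\big((N+1)\eta+4/N\big)$. It remains to sum the squares.
\end{proof}

\begin{theorem}\label{thConverse}
There are absolute constants $C,\theta>0$ with the following property. Let $f$ be a Hamburger moment sequence whose Hankel matrix has norm at most $1$, let $d\ge2$ and $L\ge2$, and let $\kappa\in\{1,2\}$ be as above. Let $R\ge R_S(\varepsilon)$ be an integer, for example $R=\Rc(\varepsilon)$. Then the following statements hold.
\begin{enumerate}
\item\label{it1} $\Rx(\varepsilon)\le CL\min(d,L)$.
\item\label{it2} For some $k_0\le CL^2$ there is a sum $\sum_{\nu=1}^{\kappa R}w_\nu t_\nu^{k-k_0}$ with $w_\nu\ge0$ and $t_\nu\in[-1,1]$ that approximates $(f(k))_{k_0\le k\le2^d}$ with Euclidean error at most $C\varepsilon^\theta$.
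\item\label{it3} $\Rx(C\varepsilon^\theta)\le\kappa R+CL\ln L$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \cite[Corollary~5.5]{BT}, a real positive semi-definite Hankel matrix of order $m\ge2$ and norm at most $1$ has at most $C\ln m\,\ln(2/\eta)$ singular values exceeding $\eta^2$, where $0<\eta<1$. We apply this to the Gram matrix of $e_0,\dots,e_{m-1}$ and conclude that
\begin{equation}\label{eqBT}
e_0,\dots,e_{m-1}\ \text{lie within distance $\eta$ of a subspace of dimension at most}\ C\ln m\,\ln(2/\eta).
\end{equation}
Statement~\ref{it1} follows from \eqref{eqBT} with $m=\min(2^d,N+1)$ and Proposition~\ref{prGalerkin} with $x_0=0$, $N=2\lceil C\varepsilon^{-2}\rceil$ and $\eta=N^{-2}$.

Now let $x_0=2\lceil L^2\rceil$ and $N=2\lfloor\varepsilon^{-1/2880}\rfloor$. Let $X$ be the set of admissible $x\in[x_0,x_0+N]$ with $x<2^d$. There is a subspace of codimension at most $R$ on which $\|W_{E_S}^*W_{E_{S^c}}c\|\le\varepsilon\|c\|$. We apply Proposition~\ref{prSmall} to $g=W_{E_{S^c}}c$ for its unit vectors $c$. By the minimax principle,
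$$\sigma_{R+1}(W_X^*W_{E_{S^c}})\le\delta:=2\sqrt{N+1}\,\varepsilon^{1/24}.$$
The transposed matrix $W_{E_{S^c}}^*W_X$ has the same singular values. Repeating the argument for it with $g=W_Xc$, we obtain
$$\sigma_{R+1}(W_X)^2=\sigma_{R+1}(W_X^*W_X)\le2\sqrt{N+1}\,\delta^{1/24}\le4(N+1)\varepsilon^{1/576}\le CN^{-4}.$$
So all $e_x$, $x\in X$, lie within distance $\eta=CN^{-2}$ of a subspace $\mathcal V$ of dimension at most $R$. If $\kappa=2$, we replace $\mathcal V$ by $\mathcal V+T\mathcal V$ to cover the odd $x$. Proposition~\ref{prGalerkin} gives statement~\ref{it2} with $\theta=1/5760$.

For statement~\ref{it3} add to $\mathcal V$ the subspace from \eqref{eqBT} with $m=x_0$ and accuracy $N^{-2}$. Its dimension is $O(L\ln L)$. The enlarged subspace approximates all $e_x$ with $x\le N$ and $x<2^d$, so Proposition~\ref{prGalerkin} applies with $0$ in place of $x_0$.
\end{proof}

\begin{remark}
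For $R=R_S(\varepsilon)$ the additive term in statement~\ref{it3} cannot be replaced by $o(L)$. Take $f(k)=2^{-k}/k$ and $2^d\ge L$. The entries with $k>CL$ are negligible, so $R_S(\varepsilon)=O(\sqrt L)$. On the other hand, the leading $n\times n$ Hankel matrix of $f$ is a diagonal scaling of the Hilbert matrix, and its least singular value is at least $e^{-Cn}$. The corresponding matrix of a sum of fewer than $n$ exponentials is singular. Hence $\Rx(C\varepsilon^\theta)\ge cL$ for large $L$.
\end{remark}

\section{Conclusion}

For $\alpha\ge1$, large $L=\ln(1/\varepsilon)$ and $d\ge C\ln L$, the approximate canonical rank of the quantized power function has the order $L\min(d,L)$. So has its tensor train rank in the even--odd ordering and, when $d/\ln L\to\infty$, in almost all orderings. By Theorem~\ref{thConverse}, this is also the worst order over the normalized class of moment sequences from \cite{MS}. The much smaller ranks in the natural ordering are thus a property of that ordering and do not follow from the Hankel structure alone.

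Our estimates are asymptotic, and we have not optimized the exponent $\theta$. It remains open whether the constant $0.7$ can be replaced by $1-o(1)$ for the canonical rank, that is, whether exponential sums are asymptotically optimal among all canonical decompositions.

\end{document}
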